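# The order of the next-order free energy for admissible interactions on the torus, at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles on the torus interacting through an integrable positive definite kernel $g$. We make Padilla-Garza's assumption that the parabolic flow generated by the inverse of $g$ has a fundamental solution bounded below. When the thermal equilibrium measure has bounded density, we determine the correction to the mean-field free energy up to multiplicative constants, for every $N\ge2$ and every temperature. The constants depend only on the two assumed bounds, and not on the dimension or on any scaling or regularity of $g$. In particular, without an external potential, the ground state energy per particle is comparable to minus the expected maximum of $N$ independent samples of $g_+$, where $g$ is normalized to have mean zero. We deduce Laplace transform and concentration bounds for test functions that are potentials of bounded densities. The main tool is a regularization that cuts the kernel at a prescribed height, instead of running the flow for a prescribed time.

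## 1. Introduction and motivation

Let $\mathbf T^d=\mathbf R^d/\mathbf Z^d$. For $X_N=(x_1,\dots,x_N)$, consider the Hamiltonian and Gibbs measure
$$\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad d\mathbf P_{N,\beta}=\frac{1}{Z^V_{N,\beta}}e^{-\beta\mathcal H_N}\,dX_N .$$
We normalize $\int g=0$ and write $\theta=N\beta$. To leading order, the system is described by
$$\mathcal E_V^\theta(\mu)=\mathcal E(\mu)+\int V\,d\mu+\frac1\theta\int\mu\log\mu,\qquad \mathcal E(\mu)=\iint g(x-y)\,d\mu(x)\,d\mu(y).$$
Its minimizer $\mu_\theta^V$ among probability measures is the thermal equilibrium measure. We are interested in the size of the correction
$$\mathcal R_{N,\beta}:=\frac{\log Z^V_{N,\beta}}{N^2\beta}+\mathcal E_V^\theta(\mu_\theta^V).$$

For Coulomb and Riesz kernels, this size can be guessed from scaling. To treat general kernels, Padilla-Garza [PG] smooths the empirical measure along the flow $\partial_tu+Lu=0$, where $L$ inverts convolution with $g$. His key assumption is that the fundamental solution of this flow is bounded below. Assuming also that $c|m|^{-\lambda}\le\hat g(m)\le C|m|^{-\gamma}$ and that $\mu^V_\theta$ is regular enough, he obtains
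$$\frac1N\mathcal E(\mu_\theta^V)\le\mathcal R_{N,\beta}\le CN^{p^*},\qquad p^*\ge-\frac\gamma d. \tag{1.1}$$
Errors of the same kind enter his concentration and Laplace transform bounds. The two sides of (1.1) are far apart, and the rate on the right does not depend on the temperature.

This suggests a question: *for a general kernel of this class, what is the true size of $\mathcal R_{N,\beta}$, and which feature of $g$ determines it?*

We show that the relevant feature is the distribution function of $g$. For $V=0$, uniformly in $N$ and $\beta$,
$$\frac{\log Z^0_{N,\beta}}{N\beta}\asymp\mathbb E\max_{1\le i\le N}\Big(g(y_i)-\frac{\omega_i}\beta\Big)_+ ,$$
where the $y_i$ are uniform on $\mathbf T^d$, the $\omega_i$ are standard exponential, and all are independent. At zero temperature, this says that the energy each particle gains in an optimal arrangement is comparable to the strongest single repulsion it would feel in a random one.

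We identify absolutely continuous measures with their densities. Inequalities between integrable functions are meant almost everywhere.

## 2. Main results

Let $L$ be the Fourier multiplier with symbol $1/\hat g(m)$ for $m\neq0$, and $0$ for $m=0$. Let $p_t=e^{-tL}\delta_0$.

**Definition 2.1.** Let $A\ge0$. We call $g$ *$A$-admissible* if:

1. $g\in L^1(\mathbf T^d)$ is even and $\int g=0$.
2. $\hat g(m)>0$ for all $m\ne0$.
3. $p_t+A$ is a nonnegative measure for all $t>0$.

**Remark 1 (On the assumptions).** After subtracting its mean, every kernel that is admissible in the sense of [PG, Definition 2.2] is $A$-admissible for some $A$. Indeed, assumption 4 there is item 3 for small $t$, and assumption 2 there bounds $p_t$ for the remaining $t$. Here no decay rate of $\hat g$ and no pointwise bound on $g$ or $\nabla g$ is required.

The case $A=0$ is that of the integrable Green functions of symmetric Lévy processes. It contains $\hat g=|m|^{-\gamma}$ for $0<\gamma\le2$. It also contains $\hat g=1/\log(1+|m|^2)$, for which $p_t$ has infinite energy at small times.

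Item 3 is a real restriction. If $\hat g=|m|^{-4}$, then $p_t$ is the periodization of $t^{-d/4}P(t^{-1/4}x)$, where $\hat P(\xi)=e^{-|\xi|^4}$. The Schwartz function $P$ has zero second moment, so it takes negative values. Hence $\min p_t\to-\infty$ as $t\to0$.

**Definition 2.2.** With $y_i,\omega_i$ as above, set
$$\Lambda_{N,\beta}=\mathbb E\max_{i\le N}\Big(g(y_i)-\frac{\omega_i}\beta\Big)_+,\qquad \Lambda_{N,\infty}=\mathbb E\max_{i\le N}g(y_i)_+ .$$

From now on, $g$ is $A$-admissible, $V$ is integrable and bounded below, $N\ge2$ and $\beta>0$. The letter $M\geq 1$ denotes an upper bound for a probability density. **Unless otherwise stated, $c$ and $C$ are positive constants depending only on $A$ and $M$.**

**Theorem 2.3 (Partition function).** *If $\mu_\theta^V\le M$, then*
$$c\,\frac{\Lambda_{N,\beta}+\mathcal E(\mu_\theta^V)}N\ \le\ \frac{\log Z^V_{N,\beta}}{N^2\beta}+\mathcal E_V^\theta(\mu_\theta^V)\ \le\ \frac{C\Lambda_{N,\beta}+\mathcal E(\mu_\theta^V)}N .$$

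The proof is in Section 6. Boundedness of $\mu^V_\theta$ is weaker than the regularity assumed for (1.1). For $V=0$ it holds with $M=1$. For $A=0$ it holds at all temperatures as soon as $LV\ge-2(M-1)$, by Lemma 5.1.

To state the zero temperature result, define, for a bounded probability density $\mu$,
$$\mathrm F_N(X_N,\mu)=\frac1{N^2}\sum_{i\ne j}g(x_i-x_j)-\frac2N\sum_ig*\mu(x_i)+\mathcal E(\mu).$$

**Theorem 2.4 (Ground state).**

*a) For every probability density $\mu\le M$,*
$$c\,\Lambda_{N,\infty}\le-N\operatorname*{ess\,inf}_{X_N}\mathrm F_N(X_N,\mu)\le C\Lambda_{N,\infty}.$$

*b) If $A=0$ and $V=0$, then*
$$\frac15\,\Lambda_{N,\infty}\le-\frac1N\operatorname*{ess\,inf}_{X_N}\mathcal H_N(X_N)\le\frac{16}5\,\Lambda_{N,\infty}.$$

The proof is in Section 7.

Finally, let $\mathrm{emp}_N=\frac1N\sum_i\delta_{x_i}$, and set
$$\mathrm{Fluct}_\theta[f]=\int f\,d(\mathrm{emp}_N-\mu_\theta^V),\qquad\mathcal D(f)=\sum_{m\ne0}\frac{|\hat f(m)|^2}{\hat g(m)} .$$

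**Theorem 2.5 (Laplace transform and concentration).** *If $\mu_\theta^V\le M$ and $\|Lf\|_\infty\le M$, then*
$$\log\mathbb E_{\mathbf P_{N,\beta}}\,e^{N^2\beta\,\mathrm{Fluct}_\theta[f]}\le N^2\beta\Big(\frac{\mathcal D(f)}4+C\frac{\Lambda_{N,\beta}}N\Big).$$
*Moreover, for $0<r\le\mathcal D(f)/2$,*
$$\mathbf P_{N,\beta}\big(|\mathrm{Fluct}_\theta[f]|\ge r\big)\le2\exp\Big(-N^2\beta\Big[\frac{r^2}{\mathcal D(f)}-C\frac{\Lambda_{N,\beta}}N\Big]\Big).$$

The proof is in Section 8.

**Remark 2 (An example).** In this remark, constants may depend on $g$. Suppose that $p_t(0)\asymp t^{-D}$ for $t\le1$, with $D>1$. Put $g_t=p_t*g$ and $\tau(a)=\int(g-a)_+$.

We have $\|g_t\|_\infty=g_t(0)\asymp t^{1-D}$ and $\|g-g_t\|_1\le Ct$, so $\tau(g_t(0))\le Ct$. Conversely, $g$ is bounded below by (5.1), so for $a\ge1$,
$$g_t(0)=\int gp_t\le Ca+\tau(a)p_t(0).$$
Hence $\tau(a)\asymp(1+a)^{-1/(D-1)}$. Lemma 5.2 then gives
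$$\Lambda_{N,\beta}\asymp N^{1-1/D}\quad\text{if }\theta\ge N^{1/D},\qquad\qquad\Lambda_{N,\beta}\asymp\theta^{D-1}\quad\text{if }1\le\theta\le N^{1/D}\text{ and }D<2.$$

For instance, let $1/\hat g(m)=\sum_i|m_i|^{\gamma_i}$ with $\gamma_i\in(0,2]$ and $D=\sum_i1/\gamma_i>1$. Then $A=0$, and the correction at low temperature is of order exactly $N^{-1/D}$. The rate in (1.1) is at best $N^{-\min_i\gamma_i/d}$, which is larger unless all the $\gamma_i$ are equal.

**Remark 3 (Positive definiteness is not enough).** Choose positive integers $n_j\equiv j\pmod N$ with $n_{j+1}>2n_j$. On $\mathbf T^1$, let
$$g(x)=\frac1N\Big|\sum_{j\le N}e^{2\pi in_jx}\Big|^2-1 .$$
Then $\hat g\ge0$ and $g\ge-1$. The nonzero differences $n_i-n_j$ are distinct, so $\|g\|_2\le1$ and $\Lambda_{N,\infty}\le\sqrt N$. However, equally spaced points have $-\mathcal H_N/N=N-1$. Adding a small multiple of the Coulomb kernel makes $\hat g(m)>0$ for all $m\neq0$. Thus items 1 and 2 of Definition 2.1 alone do not give Theorem 2.4 with a uniform constant.

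## 3. Further work

1. Theorems 2.3 and 2.4 are two-sided, but we do not claim that the error in Theorem 2.5 is optimal. A central limit theorem would require cancellation between two nearby partition functions.
2. For $A>0$, we do not know whether a bound on $LV$ bounds $\mu_\theta^V$ uniformly in $\theta$.
3. The proofs use translation invariance. It would be interesting to find the analogue of $\Lambda_{N,\beta}$ for the Green function of a general reversible Markov process.

## 4. Literature comparison

The setting, the flow and the assumption on $p_t$ come from [PG], which builds on the heat kernel method of García-Zelada [GZ]. Theorem 2.3 closes the gap in [PG, Lemma 2.5 a)]. Theorem 2.5 has the same leading terms as the bounds for $\mathrm{Fluct}_\theta$ in [PG], with the error $\Lambda_{N,\beta}/N$. The bounds of [PG] also allow rougher test functions and larger $r$.

For Coulomb and super-Coulombic Riesz gases, exact next-order expansions are known [RS, PS, LS, AS]. They are more precise than our estimates, but they rely on scaling and on a local elliptic equation. Ground state bounds by smearing charges go back to Onsager and to Lieb and Narnhofer [LN]. For the Green function of the Laplacian on a manifold, see [St, BTL]. Truncating a Riesz kernel at a given height appears in [PS]. In Section 7 we use the classical fact that, for a Markov process, the minimum of a potential and a constant is again a potential.

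Several recent papers treat fixed $\theta$. Duerinckx and Jabin [DJ] prove upper bounds for general kernels that are bounded below, when $V=0$ and $\theta$ is small. Bounds uniform in $N$ at every fixed $\theta$ are proved in [DG] for logarithmic kernels, and in [DGR, WZ] for locally square integrable Riesz kernels. For the latter kernels, Wang and Zhao [WZ] also find the sharp growth in $\theta$ of the supremum over $N$. Theorem 2.3 is two-sided for each pair $(N,\theta)$, remains uniform down to zero temperature, and does not prescribe the shape of the singularity.

Our upper bound follows the scheme of [DGR, WZ], in which the kernel is split into a positive definite part and a small remainder. Lemma 6.3 is a variant of the cluster expansion estimates in [DJ, WZ], and we include a short proof by concentration. The new ingredients are the splitting at an arbitrary height (Lemma 6.1), its localized consequence (Lemma 6.2), and the matching lower bound. The proof of Lemma 6.1 borrows two ideas: the Doeblin–Nummelin splitting of a transition kernel [Nu], and the pigeonhole argument behind Khintchine's recurrence theorem.

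## 5. Preliminaries

Write $\ell=\|g\|_1$, so that $\int g_+=\ell/2$. Step 1 of Appendix A shows that
$$g\ge-C_0\ell,\qquad C_0=16(1+A)^2. \tag{5.1}$$

**Lemma 5.1.** *The functional $\mathcal E^\theta_V$ has a unique minimizer $\mu=\mu_\theta^V$. It is bounded, and $2g*\mu+V+\theta^{-1}\log\mu$ is constant. If $A=0$ and $LV\ge-2(M-1)$ in the sense of distributions, then $\mu\le M$.*

*Proof.* Consider the map $\mu\mapsto e^{-\theta(V+2g*\mu)}/z(\mu)$, where $z(\mu)$ normalizes the mass. By (5.1) and Jensen's inequality, it sends probability densities to uniformly bounded ones. On these it is continuous and compact in $L^2$, so Schauder's theorem gives a fixed point $\mu$. For any density $\mu'$ with finite free energy,
$$\mathcal E^\theta_V(\mu')-\mathcal E^\theta_V(\mu)=\mathcal E(\mu'-\mu)+\theta^{-1}\mathrm{ent}[\mu'|\mu],$$
where $\mathrm{ent}$ denotes relative entropy. The first term on the right is nonnegative, by truncation of $\mu'$ and (5.1). Hence $\mu$ is the unique minimizer.

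For the last claim, let $u=\theta^{-1}\log(\mu/M)$. Then $Lu\le2(M-\mu)$, so
$$u-p_t*u\le2\int_0^t(M-p_s*\mu)\,ds .$$
Since $p_t$ is a probability measure,
$$\int u_+(u-p_t*u)\ge\int u_+(u_+-p_t*u_+)\ge0 .$$
Dividing by $t$ and letting $t\to0$ gives $\int u_+(M-\mu)\ge0$. This forces $u_+=0$. ∎

**Splitting formula.** For a probability density $\mu\le M$, let
$$K(\mu)=\int e^{-N^2\beta\,\mathrm F_N(X_N,\mu)}\,d\mu^{\otimes N}.$$
For $\mu=\mu_\theta^V$, substituting the equation of Lemma 5.1 into $\mathcal H_N$ gives
$$Z^V_{N,\beta}=e^{-N^2\beta\mathcal E^\theta_V(\mu)}K(\mu),\qquad d\mathbf P_{N,\beta}=K(\mu)^{-1}e^{-N^2\beta\,\mathrm F_N}\,d\mu^{\otimes N}. \tag{5.2}$$

From now on, $\mu\le M$ is an arbitrary probability density. Set
$$U=g*\mu,\qquad E=\mathcal E(\mu),\qquad\sigma(z)=\int\mu(x)\mu(x+z)\,dx .$$
Then $|U|\le M\ell$, $\,0\le E\le M\ell$ and $0\le\sigma\le M$. The coefficients $\hat\sigma=|\hat\mu|^2$ are nonnegative and summable, with $\hat\sigma(0)=1$.

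For an even kernel $W$, let $\mathcal E_W$ be its energy, and define
$$\widetilde W(x,y)=W(x-y)-W*\mu(x)-W*\mu(y)+\mathcal E_W(\mu),$$
$$S_2[W]=\sum_{i\ne j}\widetilde W(x_i,x_j),\qquad S_1[f]=\sum_i\Big(f(x_i)-\int f\,d\mu\Big).$$
The kernel $\widetilde W$ has $\mu$-mean zero in each variable, and it vanishes if $W$ is constant. Direct computation gives
$$N^2\mathrm F_N=S_2[g]-2S_1[U]-NE. \tag{5.3}$$
In particular, $\log K(\mu)\ge\theta E$ by Jensen's inequality. If $W\ge0$, and if $k$ is continuous with $\hat k\ge0$, then
$$S_2[W]\ge-2MN^2\int W,\qquad S_2[k]\ge N^2\mathcal E_k(\mathrm{emp}_N-\mu)-4Nk(0). \tag{5.4}$$

**A variational form of $\Lambda_{N,\beta}$.** Let $\phi(u)=e^{-u}-1+u$. On $(0,\infty)$, the ratio $\phi(u)/u$ increases and $\phi(u)/u^2$ decreases. For $u,v\ge0$,
$$\frac{u^2}{2+u}\le\phi(u)\le\min\Big(u,\frac{u^2}2\Big),\qquad\phi(u+v)\le2\phi(u)+2\phi(v).$$

For $\Omega\subset\mathbf T^d$, define $\tau_\Omega(a)=\int_\Omega(g-a)_+$ and
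$$\Psi_\Omega=\min_{a\ge0}\Big\{\theta a+N^2\int_\Omega\phi\big(\beta(g-a)_+\big)\Big\}=\theta\min_{a\ge0}\Big\{a+N\int_0^\infty\tau_\Omega\Big(a+\frac u\beta\Big)e^{-u}\,du\Big\}. \tag{5.5}$$
The two expressions agree because $\phi(v)=\int_0^\infty(v-u)_+e^{-u}\,du$ for $v\ge0$. We omit the subscript when $\Omega=\mathbf T^d$.

**Lemma 5.2.** *We have*
$$\Lambda_{N,\beta}\le\frac\Psi\theta\le\frac e{e-1}\Lambda_{N,\beta},\qquad\Lambda_{N,\infty}\le\min_{a\ge0}\{a+N\tau(a)\}\le\frac e{e-1}\Lambda_{N,\infty},\qquad\Psi\ge\phi(\theta\ell/4).$$

*Proof.* Let $Y,Y_1,\dots,Y_N$ be i.i.d. and integrable, and let $P(u)=\mathbb P(Y>u)$. Then
$$\mathbb E\max_i(Y_i)_+=\int_0^\infty\big(1-(1-P)^N\big)\,du,\qquad\min_{a\ge0}\{a+N\mathbb E(Y-a)_+\}=\int_0^\infty\min(1,NP)\,du .$$
The first integrand lies between $1-1/e$ times the second and the second. This gives the first two claims.

For the third, if $a\ge\ell/4$, then $\theta a\ge\phi(\theta\ell/4)$. Otherwise $\tau(a)\ge\ell/4$, and Jensen's inequality gives
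$$N^2\int\phi(\beta(g-a)_+)\ge N^2\phi(\beta\ell/4)\ge\phi(\theta\ell/4).\qquad∎$$

## 6. Proof of the bounds on the partition function

We use four lemmas. The first two are proved in Appendix A, and the last in Appendix B.

**Lemma 6.1 (Regularization at height $a$).** *There is $C_1=C_1(A,M)\ge1$ with the following property. Let $\Omega\supset\{\sigma\ge1/2\}$, let $a\ge\ell$, and let $t>0$ satisfy $t\ge\tau_\Omega(a)$. Then there is an even continuous function $k$ with*
$$0\le\hat k\le\hat g,\qquad k(0)\le C_1a,\qquad g\ge k-C_1t .$$

**Lemma 6.2 (Localization).** *There is $s=s(A,M)>0$ such that $\Psi\le C\Psi_\Omega$ for $\Omega=\{\sigma\ge s\}$.*

**Lemma 6.3 (Weak repulsion).** *There is an absolute constant $\delta>0$ such that every even $W\ge0$ with $MN\int W\le\delta$ satisfies*
$$\log\int e^{-S_2[W]}\,d\mu^{\otimes N}\le CN^2\int\phi(W).$$

**Lemma 6.4 (Construction).** *Let $h$ be even, with $0\le h\le1$ and $\int h\le1/N$. Assume that $h$ vanishes outside $\{g>0\}\cap\{\sigma\ge s\}$, where $s>0$. Put $\Gamma=\beta N^2\int gh$, and suppose that*
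$$N^2\int h^2+\beta N^2\big\||g|*h\big\|_\infty\le C_2\Gamma. \tag{6.1}$$
*Then $\log K(\mu)\ge\frac12\theta E+c\,\Gamma$, where $c>0$ depends only on $M$, $s$ and $C_2$.*

*Proof of Lemma 6.3.* We use the following case of [BLM, Theorem 5]. Let $G\ge0$ be a bounded function of independent variables $x_j$. Let $G^{(j)}$ be obtained by replacing $x_j$ with an independent copy $x_j'$, and let $\mathbb E'$ average over the copies. Then
$$\sum_j\mathbb E'(G-G^{(j)})_+^2\le\tfrac12G\quad\Longrightarrow\quad\log\mathbb Ee^G\le2\,\mathbb EG. \tag{6.2}$$

**Step 1: Decoupling.** Write $W=h+\phi(W)$ with $h=1-e^{-W}$, and note that $h^2\le2\phi(W)$. By (5.4) applied to $\phi(W)$, it suffices to prove that $\log\mathbb Ee^{-S_2[h]}\le CN^2\int h^2$.

The sum $S_2[h]$ is the average of $4\sum_{i\notin J,\,j\in J}\tilde h(x_i,x_j)$ over all $J\subset\{1,\dots,N\}$. By Jensen's inequality, we may fix $J$. Let
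$$u(x)=4\sum_{j\in J}\tilde h(x,x_j).$$
Then $\int u\,d\mu=0$. Since $h*\mu\le\delta/N$, we have $u\ge-8\delta\ge-1/2$ if $\delta\le1/16$. Integrating out the variables $x_i$ with $i\notin J$ gives
$$\Big(\int e^{-u}d\mu\Big)^{N-|J|}\le e^G,\qquad G:=N\int\phi(u)\,d\mu .$$
Since $\phi(u)\le u^2$ for $u\ge-1/2$, we have $\mathbb EG\le16MN^2\int h^2$.

**Step 2: Verification of (6.2).** Let
$$b=\phi'(u)-\int\phi'(u)\,d\mu,\qquad v(y)=\int b(x)h(x-y)\,d\mu(x).$$
By convexity, $G-G^{(j)}\le4N(v(x_j)-v(x_j'))$. By Cauchy–Schwarz,
$$v(y)^2\le\frac\delta N\int b(x)^2h(x-y)\,d\mu(x).$$
Also, $\sum_{j\in J}\big(h(x-x_j)+h*\mu(x)\big)\le u/4+3\delta\le(1+u)/4$. Therefore
$$\sum_j\mathbb E'(G-G^{(j)})_+^2\le8N\delta\int b^2(1+u)\,d\mu\le16N\delta\int\phi'(u)^2(2+u)\,d\mu .$$
The ratio $\phi'(u)^2(2+u)/\phi(u)$ is bounded on $[-1/2,\infty)$. Hence (6.2) applies if $\delta$ is small enough. ∎

We prove the upper bound with an additional linear term, which is needed in Section 8.

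**Proposition 6.5.** *If $\int\xi=0$ and $|\xi|\le M$, then*
$$\log\int\exp\big(-N^2\beta\,\mathrm F_N+2\theta S_1[g*\xi]\big)\,d\mu^{\otimes N}\le\theta E+N\theta\,\mathcal E(\xi)+C\Psi .$$

*Proof.* Fix $\epsilon=\epsilon(A,M)\in(0,1)$ so small that $\epsilon':=\max(C_0,3C_1)\epsilon$ satisfies $12M\epsilon'\le\delta$, where $\delta\le1/16$ is as in Lemma 6.3.

**Step 1: Splitting the kernel.** We claim that $g=k+W-\int W$, where $k$ is even and continuous, $0\le\hat k\le\hat g$, $\,\theta k(0)\le C\Psi$ and $W\ge0$, and where one of the following holds:
$$\text{(I)}\ \ N\theta\int W\le C\Psi;\qquad\qquad\text{(II)}\ \ \theta\int W\le\epsilon'\ \text{ and }\ N^2\int\phi(\beta W)\le C\Psi .$$

*Substep 1.1: The case $\theta\ell\le\epsilon$.* Take $k=0$ and $W=g+C_0\ell$. The first function minimized in (5.5) has derivative at least $\theta(1-\theta\ell)\ge0$. Hence
$$\Psi=N^2\int\phi(\beta g_+)\ge N^2\phi(\beta\ell/2),$$
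and (II) follows.

*Substep 1.2: The case $\theta\ell>\epsilon$.* Here $\theta\ell\le C\Psi$ by Lemma 5.2. Let $a_*$ be a minimizer in (5.5), and put
$$v=\frac\Psi{\epsilon\theta},\qquad a=\ell+a_*+v,\qquad t=\frac{2\epsilon}\theta+\frac\Psi{N\theta}.$$
Then $\theta a\le C\Psi$ and $t\le2a$. Since $\phi(u)/u$ increases,
$$\tau(a)\le\frac v{\phi(\beta v)}\int\phi\big(\beta(g-a_*)_+\big)\le\frac{2+\beta v}{\beta^2v}\,\frac\Psi{N^2}=t .$$
Take $k$ from Lemma 6.1 with $\Omega=\mathbf T^d$, and let $W=g-k+C_1t$. Then $\int W=C_1t$.

If $\Psi\ge\epsilon N$, then $N\theta t\le3\Psi$, and (I) holds. Otherwise $\theta t\le3\epsilon$. Since $W\le(g-a)_++Ca$, we have $W\le(g-a)_++\min(W,Ca)$. Thus
$$N^2\int\phi(\beta W)\le2\Psi+C\theta^2a\int W\le C\Psi,$$
and (II) holds.

**Step 2: The positive definite part.** Let $X[W]=-\beta S_2[W]+2\theta S_1[W*\xi]$. By (5.3), the exponent in the statement equals
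$$\theta E+X[k]+X[W]+2\beta S_1[U].$$
Using (5.4) and completing the square, we get
$$X[k]\le N\theta\,\mathcal E_k(\xi)+4\theta k(0).$$
Note that $\hat W\ge0$ and $\mathcal E_k(\xi)+\mathcal E_W(\xi)=\mathcal E(\xi)$.

**Step 3: The remaining terms.** A centered variable with $|Y|\le y$ satisfies $\log\mathbb Ee^Y\le\min(y,y^2)$. Hence, by Lemma 5.2,
$$\log\mathbb Ee^{6\beta S_1[U]}\le C\min(\theta\ell,\theta^2\ell^2)\le C\Psi. \tag{6.3}$$

In case (I), inequality (5.4) gives $X[W]\le6MN\theta\int W\le C\Psi$. Together with (6.3) and Jensen's inequality, this proves the proposition.

In case (II), Lemma 6.3 gives $\log\mathbb Ee^{-3\beta S_2[W]}\le C\Psi$. Each summand of $6\theta S_1[W*\xi]$ is at most $12M\epsilon'\le1$ in absolute value. Using $e^y\le1+y+y^2$ for $|y|\le1$, and then $0\le\hat W\le\int W$, we obtain
$$\tfrac13\log\mathbb Ee^{6\theta S_1[W*\xi]}\le12MN\theta^2\|W*\xi\|_2^2\le12M\epsilon'N\theta\,\mathcal E_W(\xi)\le N\theta\,\mathcal E_W(\xi).$$
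We combine these two bounds with (6.3) by Hölder's inequality with three equal exponents. ∎

**Proposition 6.6.** *We have $\log K(\mu)\ge\frac12\theta E+c\,\Psi$.*

*Proof.* Let $\Omega$ be as in Lemma 6.2. Let $b\ge0$ be the smallest number for which
$$h=\mathbf 1_\Omega\big(1-e^{-\beta(g-b)_+}\big)$$
satisfies $\int h\le1/N$. By continuity, $\int h=1/N$ if $b>0$. Since $u(1-e^{-u})\ge\phi(u)$,
$$\Gamma=\beta N^2\int gh\ge\theta b+N^2\int_\Omega\phi\big(\beta(g-b)_+\big)\ge\Psi_\Omega\ge c\,\Psi .$$

It remains to check (6.1). Since $h\le\beta g_+$, we have $N^2\int h^2\le\Gamma$. For $u\ge0$ and $0\le y\le1$, Young's inequality gives
$$uy\le\phi(u)+(1-y)\log(1-y)+y\le\phi(u)+y^2 .$$
Write $g_+\le a_*+(g-a_*)_+$, where $a_*$ is a minimizer for $\Psi$. We obtain
$$\beta N^2\|g_+*h\|_\infty\le\Psi+N^2\int h^2\le C\Gamma .$$
Integrating $g_+*h$ gives $\beta N^2\ell\int h\le C\Gamma$. Since $|g|\le g_++C_0\ell$, condition (6.1) holds, and Lemma 6.4 applies. ∎

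*Proof of Theorem 2.3.* By (5.2), $\mathcal R_{N,\beta}=(N\theta)^{-1}\log K(\mu_\theta^V)$. Apply Proposition 6.5 with $\xi=0$, Proposition 6.6 and Lemma 5.2. ∎

## 7. Proof of the ground state bounds

**Step 1: Proof of item a).** For every $\beta$, Proposition 6.6 and Lemma 5.2 give
$$-N\operatorname{ess\,inf}\mathrm F_N\ge\theta^{-1}\log K(\mu)\ge c\Lambda_{N,\beta}.$$
Letting $\beta\to\infty$ proves the first inequality.

For the second, let $a\ge0$ and apply Lemma 6.1 at height $a+\ell$ with $t\downarrow\tau(a)$. By (5.3) and (5.4),
$$-N\mathrm F_N\le C(\ell+a+N\tau(a)).$$
We conclude by Lemma 5.2, since $\ell\le2\Lambda_{N,\infty}$.

**Step 2: Lower bound on the energy in item b).** Let $a\ge0$ and $u=\min(g,a)$. Since
$$g-p_t*g=\int_0^t(p_s-1)\,ds\ge-t,$$
we have $p_t*u\le\min(g+t,a)\le u+t$. Thus $1+(u-p_t*u)/t$ is an even probability density. As $t\to0$, its Fourier coefficients at $m\neq0$ tend to $\hat u/\hat g$. It therefore converges weakly to an even probability measure $\nu$ with
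$$g*\nu=u+\tau(a).$$

The kernel $k=g*\nu*\nu$ has $\hat k\ge0$ and $k\le a+\tau(a)$. Taking Fejér means at $0$ shows that $\sum\hat k\le a+\tau(a)$. In particular, $k$ is continuous. Since $g-g*\nu\ge-\tau(a)$, we also have $g-k\ge-2\tau(a)$. Hence
$$\mathcal H_N\ge-Nk(0)-2N(N-1)\tau(a)\ge-2N\big(a+N\tau(a)\big).$$
We conclude by Lemma 5.2, since $2e/(e-1)<16/5$.

**Step 3: Upper bound on the energy in item b).** Let $B\subset\{g>0\}$ maximize $I=\int_Bg$ among sets of measure at most $1/N$, and put $b=|B|$. Then
$$NI=\int_0^\infty\min\big(1,N|\{g>u\}|\big)\,du\ge\Lambda_{N,\infty}.$$

Let $n=\lfloor N/2\rfloor$ and $n'=N-n$. Draw $y_1,\dots,y_n$ independently and uniformly, and put $\Pi(x)=\prod_j(1-\mathbf 1_B(x-y_j))$. Then draw $n'$ further points independently with density $1+\Pi-\int\Pi$. With $v(z)=|B\cap(B+z)|\le b$, and using $\int g=0$, we find
$$\mathbb E\mathcal H_N=-2nn'(1-b)^{n-1}I+n'(n'-1)\int g\,\big[(1-2b+v)^n-(1-2b)^n\big].$$
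The bracket lies between $0$ and $n(1-b)^{n-1}v$. Moreover,
$$\int g_+v=\int_B\int_Bg_+(x-y)\,dy\,dx\le bI .$$
Therefore
$$\mathbb E\mathcal H_N\le-nn'(1-b)^{n-1}\big(2-(n'-1)b\big)I\le-\frac{2N^2}9\,e^{-1/2}\,\frac32\,I\le-\frac N5\Lambda_{N,\infty}.$$
The law of the configuration is absolutely continuous, so this bounds the essential infimum. ∎

## 8. Proof of the Laplace transform and concentration bounds

Take $\mu=\mu^V_\theta$ and $\xi=Lf/2$. Then
$$N^2\beta\,\mathrm{Fluct}_\theta[f]=2\theta S_1[g*\xi],\qquad\mathcal E(\xi)=\mathcal D(f)/4 .$$
The first claim of Theorem 2.5 follows from (5.2), Proposition 6.5, the bound $K(\mu)\ge e^{\theta E}$ and Lemma 5.2. For the second, apply the first to $\pm\frac{2r}{\mathcal D(f)}f$ and use Markov's inequality. ∎

## 9. Appendix A: Regularization procedure

When $A=0$, the truncation in Step 2 of Section 7 produces a positive definite minorant of $g$. For $A>0$ there is no maximum principle. We instead truncate a power of the resolvent, and sum the discarded part in a geometric series.

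For a finite signed measure $f$ whose negative part is a bounded function, set
$$[f]=\int f+2\|f_-\|_\infty .$$
This is the least value of $\int f'+b$ over decompositions $f=f'-b$, where $f'\ge0$ and $b\ge0$ is a constant. It follows that
$$\|f\|_{TV}\le[f],\qquad f\ge-[f],\qquad[f_1+f_2]\le[f_1]+[f_2],\qquad[f_1*f_2]\le[f_1][f_2].$$

*Proof of (5.1) and Lemma 6.1.*

**Step 1: The resolvent.** For $T>0$, let $\rho=T^{-1}\int_0^\infty e^{-u/T}p_u\,du$. Then $\rho\ge-A$, $\,\int\rho=1$ and $[\rho]\le1+2A$. For $m\ne0$ we have $\hat\rho=\hat g/(\hat g+T)$. Hence
$$T(\rho-1)=g-g*\rho. \tag{9.1}$$
In particular, $\rho\in L^1$.

To prove (5.1), take $T=4(1+A)\ell$ and $f=\rho-1$. By (9.1), $\|f\|_1\le1/2$ and $g=T\sum_{j\ge1}f^{*j}$. Since $f_-\le1+A$, telescoping gives
$$f^{*j}\ge f^{*j}-f_+^{*j}=-\sum_{i=0}^{j-1}f_+^{*i}*f_-*f^{*(j-1-i)}\ge-(1+A)\,j\,2^{1-j}.$$
Summing over $j$ proves (5.1).

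**Step 2: A power of the resolvent is nearly bounded.** We may assume that $\Omega=\{\sigma\ge1/2\}$. Since $\tau_\Omega(a)\le\ell\le a$, we may also assume that $t\le a$. Set
$$r=\lceil2M\rceil,\qquad\lambda=(1+2A)^r,\qquad T=4r^2\lambda^2t,\qquad w=\mathbf 1_\Omega(g-a)_+ .$$
Let $\rho$ be the resolvent for this $T$, and let $q=\rho+A\ge0$. Note that $q^{*j}=\rho^{*j}+(1+A)^j-1$.

Iterating (9.1) gives
$$g=T\sum_{j=1}^r(\rho^{*j}-1)+g*\rho^{*r}.$$
Every term on the right is at least $-Ca$, because $T\le Ca$ and $[g]\le2C_0\ell$. Thus $Tq^{*j}\le g+Ca$, and so
$$T\,\mathbf 1_\Omega\,q^{*j}\le w+Ca\qquad(1\le j\le r). \tag{9.2}$$

Among any points $z_0,\dots,z_r$, some difference $z_j-z_i$ with $i<j$ lies in $\Omega$. Otherwise,
$$(r+1)^2\le\int\Big(\sum_i\mu(x+z_i)\Big)^2dx=\sum_{i,j}\sigma(z_i-z_j)\le(r+1)\Big(M+\frac r2\Big),$$
which contradicts $r\ge2M$. Apply this observation to the partial sums of the $r$ variables in the convolution $q^{*r}$. It gives
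$$\rho^{*r}\le q^{*r}\le\sum_{0\le i<j\le r}\big(\mathbf 1_\Omega\,q^{*(j-i)}\big)*q^{*(r-j+i)}.$$
By (9.2), we obtain $\rho^{*r}\le b+T^{-1}w*\nu$, where $b=Ca/T$ and $\nu\ge0$ has mass at most $r^2\lambda$. Enlarging $C$, we may assume that $b\ge\lambda$.

Put $\alpha=\min(\rho^{*r},b)$ and $\eta=\rho^{*r}-\alpha\ge0$. These functions are even, and
$$[\alpha]\le\lambda,\qquad\|\alpha\|_\infty\le b,\qquad[\eta]=\int\eta\le\frac{r^2\lambda t}T=\frac1{4\lambda}.$$

**Step 3: Definition of $k$.** Let
$$B=\rho^{*2r}-\alpha*\alpha=\eta*(\rho^{*r}+\alpha).$$
Then $[B]\le1/2$. Hence $R=\sum_{j\ge0}B^{*j}$ converges in total variation, and $[R]\le2$. Define
$$k=g*\alpha*\alpha*R .$$
This function is even and continuous, and $\hat k(0)=0$. For $m\ne0$,
$$\hat k=\frac{\hat g\,\hat\alpha^2}{1-\hat B}\in[0,2\hat g\hat\alpha^2],\qquad\hat g-\hat k=\hat g\,\frac{1-\hat\rho^{2r}}{1-\hat B}=\frac{T(\hat\rho+\dots+\hat\rho^{2r})}{1-\hat B}\ge0 .$$
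Thus $g-k=Y-\int Y$, where $Y=T\sum_{j=1}^{2r}\rho^{*j}*R$. Since $[Y]\le Ct$, we get $g-k\ge-Ct$.

**Step 4: Estimate for $k(0)$.** Let $G=g+C_0\ell$ and $H=\alpha*\alpha+\lambda^2$. Both functions are nonnegative and have nonnegative Fourier coefficients. Moreover, $\hat H$ is summable, $\int H\le2\lambda^2$ and $\|H\|_\infty\le2\lambda b$. By Step 3,
$$k(0)\le2Q,\qquad Q:=\sum_m\hat G\hat H=\int GH<\infty .$$
Since $\hat\sigma\ge0$ and $\hat\sigma(0)=1$, we have $\widehat{\sigma H}\ge\hat H$. Therefore
$$Q\le\int G\sigma H\le\frac Q2+M\int_\Omega GH\le\frac Q2+M\int(Ca+w)H\le\frac Q2+C(a+bt).$$
Since $bt\le Ca$, this gives $k(0)\le Ca$. ∎

*Proof of Lemma 6.2.* Let $\Omega=\{\sigma\ge s\}$, with $s\le1/2$ to be chosen. The constant $C_1$ does not depend on $s$. We will show that, for some $C\ge1$,
$$\tau(Ca)\le C\tau_\Omega(a)\qquad\text{for all }a\ge0. \tag{9.3}$$
This suffices. Indeed, replacing $a$ by $Ca$ and $u$ by $Cu$ in the second formula of (5.5) then gives $\Psi\le C^2\Psi_\Omega$.

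**Step 1: Heights $a\ge\ell$.** With $k$ from Lemma 6.1, the function $W=g-k+C_1t$ is nonnegative, has integral $C_1t$, and satisfies $g\le C_1a+W$. Letting $t\downarrow\tau_\Omega(a)$ gives
$$\tau(C_1a)\le C_1\tau_\Omega(a).$$

**Step 2: Height $0$.** We claim that $\tau_\Omega(0)>s\ell$ if $s=s(A,M)$ is small enough. Suppose not, and apply Lemma 6.1 with $a=\ell$ and $t=s\ell$. The function $g-k$ has mean zero, so
$$\|g-k\|_1\le2C_1s\ell\le\ell/2 .$$
Thus $\int k^2\ge\ell^2/4$. The function $k\,(k+k(0))$ has nonnegative Fourier coefficients, has integral $\int k^2$, and is at most $2k(0)k_+$. Hence
$$\frac{\ell^2}4\le\int\sigma\,k\,(k+k(0))\le2C_1\ell\int\sigma k_+\le2C_1\ell\big(M\tau_\Omega(0)+s\ell+M\|g-k\|_1\big).$$
The right side is at most $2C_1(M+1+2MC_1)s\ell^2$. This is a contradiction for small $s$. We now fix such an $s$.

**Step 3: Heights $a\le\ell$.** If $a\le s\ell/2$, then
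$$\tau_\Omega(a)\ge\tau_\Omega(0)-a\ge s\ell/2=s\,\tau(0).$$
If $s\ell/2\le a\le\ell$, then Step 1 gives
$$\tau(2C_1a/s)\le\tau(C_1\ell)\le C_1\tau_\Omega(\ell)\le C_1\tau_\Omega(a).$$
Thus (9.3) holds with $C=2C_1/s$. ∎

## 10. Appendix B: Construction of configurations

We prove Lemma 6.4. Half of the particles are placed independently, and the other half are made to avoid them slightly. In this appendix, constants depend on $M$, $s$ and $C_2$. Integrating $|g|*h$ in (6.1) gives
$$\beta N^2\ell\int h\le C\Gamma. \tag{10.1}$$

**Step 1: Construction.** Let $n=\lfloor N/2\rfloor$, $\,n'=N-n$, $\,\eta=h/(2M)$ and $\bar\eta=\eta*\mu$. Then $\bar\eta\le\frac12\int h\le\frac1{2N}$. Draw $y_1,\dots,y_n$ independently from $\mu$, and set
$$\zeta(x,y)=\frac{\eta(x-y)-\bar\eta(x)}{1-\bar\eta(x)},\qquad\Pi(x)=\prod_{j=1}^n\big(1-\zeta(x,y_j)\big).$$
Then $\mathbb E\Pi(x)=1$ and $0\le\Pi\le(1-\frac1{2N})^{-n}\le\frac43$.

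Let $0<\epsilon\le1/2$. Given the $y_j$, draw the remaining $n'$ points independently from
$$\Big(1+\epsilon\Big(\Pi-\int\Pi\,d\mu\Big)\Big)\mu .$$
Let $\mathbf Q$ be the law of all $N$ points. Each one-particle marginal of $\mathbf Q$ is $\mu$, so $\mathbb E_{\mathbf Q}S_1[U]=0$. By (5.3) and the Gibbs variational principle,
$$\log K(\mu)\ge\theta E-\beta\,\mathbb E_{\mathbf Q}S_2[g]-\mathrm{ent}[\mathbf Q|\mu^{\otimes N}]. \tag{10.2}$$

**Step 2: Entropy estimate.** Let $\kappa(x,x')=\int\zeta(x,y)\zeta(x',y)\,d\mu(y)$. Then
$$|\kappa(x,x')|\le h*h(x-x')+\Big(\int h\Big)^2\le\frac2N .$$
The covariance of $\Pi(x)$ and $\Pi(x')$ is $\mathcal C=(1+\kappa)^n-1$. Since $n|\kappa|\le1$,
$$|\mathcal C(x,x')|\le N\Big(h*h(x-x')+\Big(\int h\Big)^2\Big). \tag{10.3}$$
Relative entropy is at most the $\chi^2$ divergence. Applying this conditionally on the $y_j$ gives
$$\mathrm{ent}[\mathbf Q|\mu^{\otimes N}]\le n'\epsilon^2\int\mathcal C(x,x)\,d\mu\le2\epsilon^2N^2\int h^2\le C\epsilon^2\Gamma .$$

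**Step 3: Energy estimate.** Since $\tilde g$ has $\mu$-mean zero in each variable,
$$\mathbb E_{\mathbf Q}S_2[g]=-2\epsilon nn'I_1+\epsilon^2n'(n'-1)I_2,$$
where
$$I_1=\iint\tilde g(x,y)\,\frac{\eta(x-y)}{1-\bar\eta(x)}\,d\mu(x)\,d\mu(y),\qquad I_2=\iint\tilde g\,\mathcal C\,d\mu\,d\mu .$$

*Substep 3.1: Estimate for $I_2$.* We have $|\tilde g(x,y)|\le|g(x-y)|+3M\ell$. Using (10.3), then $N\int h\le1$, and finally (6.1) and (10.1), we get
$$\beta N^2|I_2|\le C\beta N^2\Big(\big\||g|*h\big\|_\infty+\ell\int h\Big)\le C\Gamma .$$

*Substep 3.2: Estimate for $I_1$.* We have $g\eta\ge0$, $\,E\ge0$ and $1\le(1-\bar\eta)^{-1}\le4/3$. Hence
$$I_1\ge\int\sigma g\eta-\frac43\Big(\int h\Big)\int|U|\,d\mu .$$
The first term is at least $\frac s{2M}\int gh$. For the second, note that
$$\|U\|_2^2=\sum_m\hat g^2|\hat\mu|^2\le\ell E .$$
By (10.1) and $\beta N^2\int h\le\theta$, it follows that
$$\beta N^2I_1\ge c\,\Gamma-C\sqrt{\Gamma\,\theta E}\ge\frac c2\,\Gamma-C\theta E .$$

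**Step 4: Conclusion.** Since $\frac49\le2nn'/N^2\le\frac12$, inequality (10.2) becomes
$$\log K(\mu)\ge(1-C\epsilon)\,\theta E+(c\epsilon-C\epsilon^2)\,\Gamma .$$
Choosing $\epsilon$ small enough proves the lemma. ∎
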